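# Phase coexistence and the critical information temperature of persistent binary Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a binary Markov chain of infinite order with power-law memory can be ordered, as a cold Ising chain is. We consider chains that are persistent (monotone in the past) and regular (all transition probabilities are positive). For every $1<\alpha<3/2$ and $0<b<1$, a fixed-point construction gives such a chain with a continuum of ergodic states, exactly one for each mean spin in $[-b,b]$. In every context, its memory function differs from the additive one, $r^{-\alpha}/\zeta(\alpha)$, by an arbitrarily small relative error. This answers a question of Berger, Hoffman, and Sidoravicius. With known uniqueness criteria, it also gives a critical information temperature $\tau_c=2\zeta(\alpha)$. Among regular persistent chains with memory at most $(2/\tau)r^{-\alpha}$, some have several phases if $\alpha<3/2$ and $\tau<\tau_c$, and none do if $\alpha>3/2$ or $\tau>\tau_c$. For $b$ close to $1$, the many-spin Ising chain equivalent to our chain is at a first-order transition.

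## I. Introduction

In statistical mechanics, the temperature scale has a distinguished point when the system undergoes a phase transition. Above this point, the local rules determine one equilibrium state. Below it, several states obey the same rules. For a ferromagnetic Ising chain with exchange integral proportional to $r^{-\alpha}$, such a point exists for $1<\alpha\le 2$ [1,2] and does not exist for $\alpha>2$ [3].

Usatenko, Melnyk, Pritula, and Yampol'skii [4] carried the notion of temperature over to binary Markov chains, using their equivalence to Ising chains and the derivative of entropy with respect to energy. For weakly correlated chains with memory function $F(r)=F_0r^{-\alpha}$ they obtained the information temperature $\tau=2/F_0$, and they applied it to literary texts. Both methods treat the statistics of a sequence as determined by its conditional probabilities. The Ising analogy suggests that this may fail at low temperature. Does the information temperature have a critical point?

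A simple example shows the difficulty. In an additive chain [5] of spins $s_n=\pm1$, the conditional mean of the next spin is

$$\mathbb E(s_n\mid s_{n-1},s_{n-2},\dots)=\sum_{r\ge1}F(r)s_{n-r},\qquad F(r)\ge0. \tag{1}$$

If $\sum F(r)<1$, the stationary state is unique. If $\sum F(r)=1$, the mean is conserved, and for $1<\alpha<3/2$ Hammond and Sheffield [6] found a state with any given mean. However, this chain has forbidden transitions: a constant past is continued forever. Its Ising counterpart therefore has infinite energies, and any uniform noise restores uniqueness. A transition at finite temperature requires all conditional probabilities to be positive.

Bramson and Kalikow [7] found the first such chain with several stationary states. It is persistent, as is the example of Hulse [8]. The known conditions for these constructions require extremely slow loss of memory: the variations of the conditional probability belong to no space $\ell^p$ [9,10]. On the other side, Johansson and Öberg [11] proved uniqueness for variations in $\ell^2$; see Ref. [12] for a refinement. Berger, Hoffman, and Sidoravicius [13] obtained non-uniqueness in $\ell^p$ for every $p>2$ with a rule that is not monotone; see also Ref. [14]. Their Question 1 asks whether a monotone example exists for *any* finite $p$.

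We answer this question for all $p>2$, with chains arbitrarily close to the additive chain (1). The influence of each individual symbol can follow a power law with any exponent $1<\alpha<3/2$. We also find all the ergodic states. They form a continuum, and within a prescribed interval the chain reproduces the symbol frequency of its past forever, although every symbol is random.

The construction starts from Eq. (1) with $\sum F(r)=1$. We subtract a restoring term, or *wall*, which acts when the past is nearly constant. This removes the forbidden transitions, but fluctuations reach the wall and the mean leaks away. We then add back the *forecast* of the wall term made from a more remote past, unless that past is itself near the wall. The remainder is treated in the same way on a longer scale, and so on. Under conditional expectation these corrections telescope, so the response to one symbol never exceeds that of the additive chain. Reproducing a linear function exactly on a subinterval by an infinite series of corrections recalls the Bernoulli factories of Ref. [15].

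Section II collects the definitions and the known facts that we use. The chain is constructed in Section III, and its stationary states are found in Section IV. Section V contains the theorems on power-law memory and their consequences for entropy and temperature. We conclude in Section VI. Two auxiliary estimates are proved in the Appendices.

## II. General definitions

### 1. Binary chains with infinite memory

A *past* is a sequence $x=(x_1,x_2,\dots)$ of spins, where $x_r$ is the symbol $r$ steps back. The pasts form a compact space $\Omega$, ordered coordinatewise. The two constant pasts are denoted by $+$ and $-$. A chain is specified by a continuous function $f:\Omega\to[-1,1]$ through

$$P(s\mid x)=\tfrac12\,[1+sf(x)],\qquad s=\pm1. \tag{2}$$

Let $x^{r,\pm}$ be $x$ with its $r$-th symbol set to $\pm1$. For a function $\varphi$ on $\Omega$, put

$$\nabla_r\varphi(x)=\tfrac12\,[\varphi(x^{r,+})-\varphi(x^{r,-})],\qquad \check\varphi(x)=\varphi(-x). \tag{3}$$

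We call $\nabla_rf(x)$ the *memory function in the context* $x$. For the chain (1) it equals $F(r)$. A chain is *regular* if $\max|f|<1$, *persistent* if all $\nabla_rf\ge0$, and *unbiased* if $\check f=-f$. The word "increasing" is used in the non-strict sense.

The transition and delay operators are

$$Q\varphi(x)=\sum_sP(s\mid x)\,\varphi(sx),\qquad D\varphi(x)=\varphi(x_2,x_3,\dots), \tag{4}$$

where $sx=(s,x_1,x_2,\dots)$. They satisfy $QD\varphi=\varphi$. For an unbiased chain, $Q$ commutes with $\varphi\mapsto\check\varphi$.

Starting from $x$, the chain generates $s_0,s_1,\dots$. If $x^{(k)}$ is the past after $k$ steps, then $\mathbb E_x\varphi(x^{(k)})=Q^k\varphi(x)$ and $\mathbb E_xs_k=Q^kf(x)$. With the innovation $\xi_k=s_k-f(x^{(k)})$, we have

$$\varphi(x^{(k+1)})-Q\varphi(x^{(k)})=\xi_k\,\nabla_1\varphi(x^{(k+1)}). \tag{5}$$

The last factor does not depend on $s_k$. If coefficients $c_k$ are determined before step $k$ and $|c_k|\le\gamma_k$ for constants $\gamma_k$, the Hoeffding–Azuma inequality [16] gives, for $w>0$,

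$$\mathbb P_x\Big(\sum_kc_k\xi_k\ge w\Big)\le\exp\Big(-w^2\Big/2\sum_k\gamma_k^2\Big). \tag{6}$$

### 2. Stationary states

A *stationary state* (a $g$-measure) is a $Q$-invariant probability measure $\nu$ on $\Omega$. Every weak limit point of the time-averaged laws of $x^{(k)}$ is a stationary state. The ergodic components of a stationary state are again stationary states [17], and we call them *phases*. For a regular chain, every stationary state gives positive probability to every word.

Let $\mathrm{var}_n$ be the largest change of $P(s\mid x)$ over pasts that agree in their first $n$ symbols. Then $\mathrm{var}_n\le\sum_{r>n}\max|\nabla_rf|$. A regular chain has only one stationary state if

$$\sum_r\max|\nabla_rf|<1\qquad\text{or}\qquad\sum_n\mathrm{var}_n^2<\infty. \tag{7}$$

These are the one-sided Dobrushin criterion [18] and the Johansson–Öberg criterion [11].

### 3. Persistent chains

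Copies of a chain can be run from different pasts with the same uniform random number at each step. For a persistent chain, this coupling preserves the order of the pasts. It has the following standard consequences [19].

The operator $Q$ maps increasing functions to increasing functions. For continuous $\varphi$, the values $Q^k\varphi(+)$ converge to $\nu^+(\varphi)$, where $\nu^+$ is a stationary state, and they converge from above if $\varphi$ is increasing. By the Harris inequality [20], the expectation of a product of nonnegative increasing functions of the generated symbols is at least the product of their expectations.

### 4. The additive chain and its response

From now on, $F$ is positive and non-increasing, and $\sum_rF(r)=1$. Put

$$X(x)=\sum_rF(r)x_r,\qquad \rho_0=1,\qquad \rho_k=\sum_{r=1}^kF(r)\rho_{k-r}.$$

The number $\rho_k\in(0,1]$ is the response of the chain (1) to one symbol at distance $k$. We assume that, for some constant $C_0$,

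$$F(r)\le C_0n^2F(r+n)\quad(r,n\ge1),\qquad \sum_{k>n}\rho_k^2\le\frac{C_0}{\ln^2n}\quad(n\ge2). \tag{8}$$

Appendix B verifies Eq. (8) for power laws with $1<\alpha<3/2$. It follows from Eq. (8) that $\rho_k\to0$, so the convolution of $\rho$ with any absolutely summable sequence tends to zero. Also,

$$\Gamma(r)=\sum_{k\ge0}\rho_k\rho_{k+r}$$

is finite and tends to zero.

We measure the memory of a continuous function by $\|\varphi\|_F=\sup_{r,x}|\nabla_r\varphi(x)|/F(r)$. Then

$$\|D^n\varphi\|_F\le C_0n^2\|\varphi\|_F\quad(n\ge1),\qquad \max|\varphi|\le\|\varphi\|_F\quad\text{for odd }\varphi. \tag{9}$$

The second inequality follows by changing $x$ into $-x$ one symbol at a time.

The forecast of $s_k$ in the additive chain is

$$Z_k(x)=\sum_rG_k(r)x_r,\qquad G_k(r)=\sum_{i=0}^k\rho_{k-i}F(i+r). \tag{10}$$

The weights $G_k(r)$ are non-increasing in $r$ and sum to $1$. Moreover, $G_k(1)=\rho_{k+1}$ and $\|Z_k\|_F\le k+1$.

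For an arbitrary chain, write $f=X+u$ and define the forecast $Y_k=Q^kX$. The means $m_k=Q^kf(x)$ obey

$$m_k=\sum_{r=1}^kF(r)m_{k-r}+\sum_{r\ge1}F(k+r)x_r+Q^ku(x).$$

Solving this renewal equation, we get

$$Q^kf=Y_k+Q^ku,\qquad Y_k=Z_k+\sum_{i=0}^{k-1}\rho_{k-i}\,Q^iu. \tag{11}$$

### 5. The equivalent Ising chain

Consider a regular chain with $\sum_r\max|\nabla_rf|<\infty$, and the Hamiltonian

$$\mathrm H=-\sum_n\ln P(s_n\mid s_{n-1},s_{n-2},\dots). \tag{12}$$

In general it contains many-spin interactions. Its change under a spin flip is a uniformly convergent series. Every stationary state of the chain has the two-sided Boltzmann probabilities of this Hamiltonian at unit temperature [21,22].

At inverse temperature $\beta$, the logarithm of the partition function per symbol is

$$\Psi(\beta)=\max_\mu\,[h(\mu)-\beta E(\mu)]. \tag{13}$$

Here $\mu$ runs over all shift-invariant laws, and $h$ and $E$ are the entropy and energy per symbol. At $\beta=1$ the maximum is zero, and it is attained exactly at the stationary states of the chain [17,23].

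## III. Construction of the chain

### A. The seed

Fix $C_0$ and numbers $0<b<c<1$. Throughout, $L$ is an integer that is sufficiently large in terms of these three constants, and $\eta=L^{-5}$.

Take a memory function obeying Eq. (8), a delay $L_0\in\{0,L\}$, and a slope $0<a\le1$. Define the wall and the initial chain by

$$t_0=a\max(Z_{L_0}-c,\,0),\qquad f_0=X-D^{L_0}(t_0-\check t_0). \tag{14}$$

We call $f_0$ a *seed* if

$$\sum_{k>L_0}\rho_k^2\le\frac{C_0}{\ln^2L},\qquad aL_0\le\frac1L,\qquad |f_0|\le1-2\eta,\qquad \nabla_rf_0\ge2\eta F(r). \tag{15}$$

Two families of seeds are given in Section V.

Let $\mathcal K$ be the set of odd continuous functions $f$ with $\|f-f_0\|_F\le\eta$. It is convex, and it is compact in the uniform norm by the Arzelà–Ascoli theorem. Since $t_0-\check t_0$ is increasing, every $f\in\mathcal K$ satisfies

$$|f|\le1-\eta,\qquad \eta F(r)\le\nabla_rf\le(1+\eta)F(r),\qquad |u|\le a+\eta. \tag{16}$$

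Thus every chain in $\mathcal K$ is regular, persistent, and unbiased.

### B. The hierarchy of corrections

For $j\ge1$, set $L_j=L^{2^j}$ and $w_j=(\ln L_j)^{-1/3}$. For $j\ge0$, set

$$b_j=b+2\sum_{i>j}w_i,\qquad \sigma_j^2=\sum_{k>L_j}\rho_k^2\le\frac{C_0}{4^j\ln^2L}.$$

The thresholds $b_j$ decrease to $b$. For large $L$, we have $b_0<c-2/L$ and

$$p_j:=\exp\Big(-\frac{w_j^2}{8\sigma_{j-1}^2}\Big)\le\exp\Big(-\frac{(\ln L_j)^{4/3}}{32C_0}\Big)\le L_j^{-10},\qquad j\ge1. \tag{17}$$

Let $\chi_j(y)$ equal $0$ for $y\le b_j$, equal $1$ for $y\ge b_j+w_j$, and be linear in between.

Given $f\in\mathcal K$, use its operator $Q$ and its forecasts $Y_k$ to define, for $j\ge1$,

$$v_j=Q^{L_j-L_{j-1}}t_{j-1},\qquad t_j=\chi_j(Y_{L_j})\,v_j,\qquad q_j=v_j-t_j. \tag{18}$$

Here $v_j$ is the forecast of the previous wall. The part $q_j$ will be returned to the chain, and the remainder $t_j$ is the next wall. All these functions take values in $[0,1]$, and $v_j$ and $t_j$ are increasing. Moreover,

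$$t_j(x)>0\quad\Longrightarrow\quad Y_{L_j}(x)>b_j,\qquad j\ge0. \tag{19}$$

For $j\ge1$ this is immediate. For $j=0$, it follows from $|Y_{L_0}-Z_{L_0}|\le L_0(a+\eta)\le2/L$, by Eq. (11).

The correction $q_j$ is small when the response of the chain is small. To ensure this for all $f\in\mathcal K$, we introduce the switches

$$\omega_j=\max_{0\le k<L_j}\ \max_x\frac{\nabla_1Y_k(x)}{\rho_{k+1}},\qquad \theta_j=\min\{1,\max(2-\omega_j,0)\}, \tag{20}$$

and define

$$\Phi(f)=f_0+\sum_{j\ge1}\theta_j\,D^{L_j}(q_j-\check q_j). \tag{21}$$

### C. Size of the corrections

Suppose that $\theta_j>0$, and put $n=L_j-L_{j-1}$. Start from a past $x$ with $\chi_j(Y_{L_j}(x))<1$, so that $Y_{L_j}(x)<b_{j-1}-w_j$.

The forecasts $Y_{L_j-i}(x^{(i)})$, $0\le i\le n$, form a martingale. By Eqs. (5) and (20), its increment at step $i$ is $\xi_i$ times a coefficient in $[0,2\rho_{L_j-i}]$. By Eq. (19), it must rise by at least $w_j$ in order that $t_{j-1}(x^{(n)})>0$. Equation (6) therefore gives

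$$\mathbb P_x\big(t_{j-1}(x^{(n)})>0\big)\le p_j. \tag{22}$$

In particular, $v_j(x)\le p_j$ at such pasts, and $q_j\le p_j$ everywhere.

To estimate the memory of $q_j$, we use the following inequality, proved in Appendix A. For $f\in\mathcal K$ and continuous increasing $\varphi:\Omega\to[0,1]$,

$$0\le\nabla_rQ^k\varphi(x)\le F(r)\Big(\|\varphi\|_F+\frac{2k}{\eta}\Big)\,\mathbb P_{x^{r,+}}\big(\varphi(x^{(k)})>0\big). \tag{23}$$

With $\varphi=(1+X)/2$, it gives $\|Y_k\|_F\le1+4k/\eta$. Put

$$\Lambda_j=\|t_{j-1}\|_F+2L_j/\eta+\|Y_{L_j}\|_F/w_j.$$

Equations (18) and (23) give $\|t_j\|_F\le\Lambda_j$. We also have $\|t_0\|_F\le L+1$ and $1/\eta\le L_j^{5/2}$. By induction, for large $L$,

$$\Lambda_j\le L_j^2+7L_j^{7/2}(\ln L_j)^{1/3}\le L_j^4.$$

Let $\chi^\pm$ and $v^\pm$ be the values of $\chi_j(Y_{L_j})$ and $v_j$ at $x^{r,\pm}$. Then

$$2\nabla_rq_j=(1-\chi^+)(v^+-v^-)-(\chi^+-\chi^-)\,v^-.$$

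The first term vanishes unless $\chi^+<1$, and then Eq. (22) bounds the probability in Eq. (23) by $p_j$. The second term vanishes unless $\chi^-<1$, and then $v^-\le p_j$. Hence

$$0\le\theta_jq_j\le p_j,\qquad \theta_j\|q_j\|_F\le p_j\Lambda_j\le L_j^{-6}. \tag{24}$$

By Eq. (9), $\|\Phi(f)-f_0\|_F\le2C_0\sum_{j\ge1}L_j^{-4}\le\eta$. Thus $\Phi$ maps $\mathcal K$ into itself.

Each term of Eq. (21) depends continuously on $f$ in the uniform norm, and the series converges uniformly on $\mathcal K$. By Schauder's theorem, there is a chain with

$$f=\Phi(f).$$

We fix such a chain from now on.

### D. Response of the self-consistent chain

For this chain, $u=U-\check U$, where

$$U=-D^{L_0}t_0+\sum_{i\ge1}\theta_iD^{L_i}q_i.$$

We show by induction that all the switches equal $1$.

Let $j\ge0$ and assume that $\theta_1=\dots=\theta_j=1$; for $j=0$ nothing is assumed. For $i\ge1$ and $k\ge L_i$, Eq. (18) gives

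$$Q^kD^{L_i}q_i=Q^{k-L_{i-1}}t_{i-1}-Q^{k-L_i}t_i.$$

The sum over $i\le j$ telescopes, and we obtain

$$Q^kU=-Q^{k-L_j}t_j+\sum_{i>j}\theta_iD^{L_i-k}q_i,\qquad L_j\le k<L_{j+1}. \tag{25}$$

The first term is a decreasing function of the past. The second does not depend on $x_1$. The same formula holds on the earlier scales, and for $k<L_0$ the function $Q^kU$ does not depend on $x_1$ at all.

It follows that $\nabla_1Q^ku\le0$ for all $k<L_{j+1}$. Since $\nabla_1Z_k=\rho_{k+1}$, Eq. (11) gives

$$0\le\nabla_1Q^kf\le\nabla_1Y_k\le\rho_{k+1} \tag{26}$$

for these $k$. Hence $\theta_{j+1}=1$. This completes the induction, so Eqs. (25) and (26) hold on all scales.

Define the nonnegative increasing functions $W_k=Q^{k-L_j}t_j$ for $L_j\le k<L_{j+1}$, and $W_k=0$ for $k<L_0$. Let $\epsilon_k=2$ for $k<L_0$ and $\epsilon_k=2(k+1)^{-2}$ otherwise. This sequence is summable. Equations (16), (24), and (25) give

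$$|Q^ku+W_k-\check W_k|\le\epsilon_k. \tag{27}$$

Finally, let $L_j\le k<L_{j+1}$ and $Y_k(x)\le b$. To reach the set $\{t_j>0\}$, the forecast martingale must rise by at least $b_j-b\ge w_{j+1}$. As in Eq. (22), this has probability at most $p_{j+1}$. Therefore

$$Y_k(x)\le b\quad\Longrightarrow\quad W_k(x)\le\epsilon_k. \tag{28}$$

Thus the expected effect of the non-additive terms is summable as long as the forecast stays in $[-b,b]$.

## IV. Stationary states of the chain

### A. The largest mean

Let $m^+=\nu^+(X)=\nu^+(f)\le1-\eta$. The forecasts $Y_k(+)$ decrease to $m^+$. Since $Y_k(-)=-Y_k(+)\le0$, Eqs. (27) and (28) give

$$|Q^ku(+)+W_k(+)|\le2\epsilon_k. \tag{29}$$

If $\sum_kW_k(+)$ were finite, Eq. (11) with $Z_k(+)=1$ would give $m^+=1$, which is impossible. So the sum diverges. By Eq. (28), this forces $m^+\ge b$. It also shows that no $t_j$ vanishes identically, and hence $\chi_j(Y_{L_j}(+))>0$ for all $j\ge1$.

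On the other hand, $Q^ku(+)\to\nu^+(f-X)=0$. By Eq. (29), $W_k(+)\to0$. Since $0\le W_k\le W_k(+)$, Eq. (27) gives

$$\max_x|Q^ku(x)|\to0. \tag{30}$$

We now exclude $m^+>b$. Unfolding Eq. (18) expresses $t_j(+)$ as the expectation of a product of increasing functions along the chain started from $+$. By Section II.3,

$$t_j(+)\ge\nu^+(t_0)\prod_{i=1}^j\nu^+\big(\chi_i(Y_{L_i})\big).$$

Each factor is positive, because its integrand is continuous and positive at $+$.

Under $\nu^+$, the forecast $Y_{L_i}$ has mean $m^+$ and variance at most $\sigma_i^2$. Indeed, Eqs. (5) and (26) give this variance bound after any number of steps from $+$, and it passes to the limit. If $m^+>b$, Chebyshev's inequality shows that the $i$-th factor is $1-O(\sigma_i^2)$. The product then stays bounded away from zero. This contradicts $t_j(+)=W_{L_j}(+)\to0$.

Thus $m^+=b$. Every stationary state satisfies $|\nu(X)|=|\nu(Y_k)|\le Y_k(+)$, so its mean lies in $[-b,b]$.

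### B. Conservation of the mean

Let the past $x$ have mean $m$, that is, $n^{-1}\sum_{r\le n}x_r\to m$. For each $\gamma>0$, there is $C_\gamma$ such that $|\sum_{r\le n}(x_r-m)|\le\gamma n+C_\gamma$ for all $n$. Summation by parts in Eq. (10) gives $|Z_k(x)-m|\le\gamma+C_\gamma\rho_{k+1}$. Hence $Z_k(x)\to m$.

Suppose first that $|m|<b$. Put $e_k=Q^ku(x)$ and $d_k=\mathbb E_xs_k-Z_k(x)$. By Eq. (11),

$$d_k=\sum_{r=1}^kF(r)d_{k-r}+e_k,\qquad Y_k(x)=Z_k(x)+d_k-e_k.$$

If $k$ is large and $d_k>0$, Eq. (30) shows that $Y_k(x)>-b$. Equations (27) and (28) then give $e_k\le2\epsilon_k$. Consequently, the positive parts obey

$$d_k^+\le\sum_{r=1}^kF(r)d_{k-r}^++\epsilon_k'$$

for all $k$, with a nonnegative summable sequence $\epsilon'_k$. It follows that $d_k^+\le\sum_{i\le k}\rho_{k-i}\epsilon_i'\to0$. The negative parts are treated in the same way. Thus

$$\mathbb E_xs_k\to m. \tag{31}$$

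If $m\ge b$, we can lower $x$ to a past of any mean $m'\in(-b,b)$, and we can raise it to $+$. Monotonicity then gives $\mathbb E_xs_k\to b$. The case $m\le-b$ is symmetric.

For the fluctuations, Eqs. (5) and (26) give

$$s_k-\mathbb E_xs_k=\sum_{i=0}^kR_{k,i}\,\xi_i,\qquad 0\le R_{k,i}\le\rho_{k-i}, \tag{32}$$

where $R_{k,i}$ is determined before step $i$. In the sum of Eq. (32) over $k<n$, each innovation has a coefficient at most $\Sigma_n=\sum_{k<n}\rho_k$.

Splitting $\Sigma_n$ at $n^{1/4}$ and using the Cauchy–Schwarz inequality with Eq. (8), we find $\Sigma_n^2=O(n/\ln^2n)$. By Eq. (6), the average of the first $n$ spins deviates from its expectation by more than $\gamma$ with probability at most $2\exp(-\gamma^2n/2\Sigma_n^2)$. This is summable in $n$. The average therefore converges almost surely to $\lim_k\mathbb E_xs_k$.

### C. One phase for each mean

*Existence.* Let $|m|\le b$, start from a past of mean $m$, and take a limit point $\nu$ of the time-averaged laws. The conditional variance of $\xi_i$ is $1-f(x^{(i)})^2$. Passing to the limit in the covariances obtained from Eq. (32), we see that $\nu$ has mean $m$ and

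$$0\le\mathrm{Cov}_\nu(s_0,s_r)\le\Gamma(r),\qquad 1-m^2\le\Gamma(0)\,\nu(1-f^2). \tag{33}$$

Since $\Gamma(r)\to0$, almost every ergodic component of $\nu$ has mean $m$.

*Uniqueness.* We adapt Liggett's coupling argument for conservative particle systems [24]. Let $\nu$ and $\nu'$ be phases with the same mean. Run them with common random numbers and take a limit point of the time-averaged joint laws. This gives a stationary pair of pasts $(x,x')$ with marginals $\nu$ and $\nu'$. For every $r$,

$$d:=\mathbb E|x_r-x_r'|=\mathbb E|f(x)-f(x')|.$$

Let $\overline x$ and $\underline x$ be the coordinatewise maximum and minimum of $x$ and $x'$. The copies started from them enclose both chains at all later times. By stationarity,

$$\mathbb E[f(\overline x)-f(\underline x)]\le\mathbb E[Q^kf(\overline x)-Q^kf(\underline x)]\le d+2\sum_{i=0}^k\rho_{k-i}\epsilon_i.$$

The second inequality uses Eqs. (11) and (27), the fact that $W_i-\check W_i$ is increasing, and $\mathbb E[Z_k(\overline x)-Z_k(\underline x)]=d$. Letting $k\to\infty$, we get

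$$\mathbb E[f(\overline x)-f(\underline x)]\le\mathbb E|f(x)-f(x')|.$$

The opposite inequality holds pointwise. It is strict for incomparable $x$ and $x'$, because $f$ is strictly increasing in every variable. Hence $x$ and $x'$ are almost surely comparable. They have the same mean, so their disagreements have density zero. Thus $d=0$ and $\nu=\nu'$.

In particular, the state in Eq. (33) is itself the phase of mean $m$. We have proved the following statement.

**Proposition.** *Fix $C_0$ and $0<b<c<1$. For all sufficiently large $L$ and every seed $f_0$, there is a regular, persistent, unbiased chain $f$ with $\|f-f_0\|_F\le L^{-5}$ and the following properties.*

1. *For each $m\in[-b,b]$ there is exactly one phase $\nu_m$ of mean $m$, and there are no other phases.*
2. *From any past of mean $m$, the generated sequence almost surely has mean $m$ if $|m|\le b$, and mean $b\,\mathrm{sign}\,m$ otherwise.*
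3. *Each phase $\nu_m$ obeys Eq. (33).*

## V. Chains with power-law memory

### A. Nearly additive chains

Let $F$ satisfy Eq. (8). Take $c=(1+b)/2$, $L_0=L$, and $a=L^{-4}$. By Eqs. (9) and (14),

$$\|f_0-X\|_F\le C_0L^2\,a\,(L+1)\to0\qquad(L\to\infty).$$

For large $L$, we therefore have $\nabla_rf_0\ge F(r)/2$. In particular, $f_0$ is increasing, and

$$\max|f_0|=f_0(+)=1-a(1-c)\le1-2\eta.$$

All the conditions (15) hold, and the Proposition gives our main result.

**Theorem 1.** *Let $F(r)=r^{-\alpha}/\zeta(\alpha)$ with $1<\alpha<3/2$. More generally, let $F$ be any positive non-increasing memory function with sum $1$ that satisfies Eq. (8). For any $b,\varepsilon\in(0,1)$, there is a regular, persistent, unbiased chain with properties 1–3 such that*

$$(1-\varepsilon)F(r)\le\nabla_rf(x)\le(1+\varepsilon)F(r)\qquad\text{for all }r\text{ and }x. \tag{34}$$

By Appendix B, we may take $F(r)$ proportional to $(r+7)^{-3/2}\ln^2(r+7)$. Then $\mathrm{var}_n=O(n^{-1/2}\ln^2n)$.

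**Corollary 1.** *There is a regular persistent binary chain with a continuum of phases whose variations belong to $\ell^p$ for every $p>2$.*

This answers Question 1 of Ref. [13]. By Eq. (7), the range of $p$ cannot be enlarged.

### B. Chains close to a fair coin

In Theorem 1, a change of symbol after a constant past is very improbable. This feature is not needed for order.

Let $1<\alpha<3/2$ and $0<b<b'<1$. Take $F(r)$ proportional to $(L+r)^{-\alpha}$, and take $L_0=0$. Appendix B gives Eq. (8) and the first condition in Eq. (15), with $C_0$ independent of $L$.

Choose $c\in(b,b')$, and then $a<1$ with $1-a(1-c)<b'$. Since $Z_0=X$, the function $f_0$ is a piecewise linear function of $X$ with slopes $1$ and $1-a$. Its maximum is $1-a(1-c)$. It is thus a seed for large $L$, and the Proposition applies.

**Theorem 2.** *For $1<\alpha<3/2$ and $0<b<b'<1$, there is an unbiased chain with properties 1–3 such that $|f|\le b'$ and*

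$$c_1r^{-\alpha}\le\nabla_rf(x)\le c_2r^{-\alpha}$$

*for all $r$ and $x$, with positive constants $c_1$ and $c_2$.*

For example, all conditional probabilities may lie between $0.49$ and $0.51$.

### C. Entropy and energy

Let $H_2(p)=-p\ln p-(1-p)\ln(1-p)$. In the phase $\nu_m$, the entropy per symbol and the energy per symbol of the Hamiltonian (12) coincide:

$$h_m=E_m=\nu_m\Big[H_2\Big(\frac{1+f}2\Big)\Big].$$

The inequality $H_2(p)\ge4p(1-p)\ln2$, Eq. (33), and the concavity of $H_2$ give

$$\frac{(1-m^2)\ln2}{\Gamma(0)}\le h_m\le H_2\Big(\frac{1+m}2\Big). \tag{35}$$

In Theorem 1, $\Gamma(0)$ depends only on $F$. Hence $h_0>h_b$ when $b$ is close to $1$.

The function $\Psi$ is convex, $\Psi(1)=0$, and Eq. (13) gives $\Psi(\beta)\ge(1-\beta)h_m$ for every $m\in[-b,b]$. Thus $\Psi'(1-)\le-h_0$ and $\Psi'(1+)\ge-h_b$.

**Corollary 2.** *Suppose that, in Theorem 1, $b$ is so close to $1$ that*

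$$\Delta=\frac{\ln2}{\Gamma(0)}-H_2\Big(\frac{1+b}2\Big)>0.$$

*Then the equivalent Ising chain (12) has a first-order transition at $\beta=1$, with latent heat at least $\Delta$ per symbol.*

In this case the conditional probabilities do not determine the entropy of the sequence. Nevertheless, all the phases have the same Boltzmann temperature, and their entropy and energy differences are equal. They give an example of the equilibrium between different random sequences that Ref. [4] asks about.

### D. Temperature

Reference [4] assigns the temperature $\tau=2/F_0$ to the memory function $F_0r^{-\alpha}$. That formula was derived for weak correlations. We use it as a scale at all amplitudes. For $\alpha>1$, let $\mathcal C(\alpha,\tau)$ be the class of regular chains with

$$0\le\nabla_rf(x)\le\frac2\tau\,r^{-\alpha}\qquad\text{for all }r\text{ and }x.$$

If $\tau>2\zeta(\alpha)$, the first criterion in Eq. (7) applies. If $\alpha>3/2$, then $\mathrm{var}_n=O(n^{1-\alpha})$ and the second criterion applies. If $\alpha<3/2$ and $\tau<2\zeta(\alpha)$, we use Theorem 1 with $(1+\varepsilon)/\zeta(\alpha)\le2/\tau$.

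**Corollary 3.** *With $\tau_c=2\zeta(\alpha)$, the class $\mathcal C(\alpha,\tau)$ has the following phase diagram.*

| | $\tau>\tau_c$ | $\tau<\tau_c$ |
|---|---|---|
| $1<\alpha<3/2$ | every chain has one phase | some chain has a continuum of phases |
| $\alpha>3/2$ | every chain has one phase | every chain has one phase |

## VI. Conclusion and discussion

**Results.** We have shown that persistent binary chains with power-law memory can be ordered without forbidden transitions.

i. For $1<\alpha<3/2$, an arbitrarily small relative change of the additive memory function $r^{-\alpha}/\zeta(\alpha)$ gives a regular chain with exactly one phase for each mean in a prescribed interval $[-b,b]$.

ii. With a more spread-out memory, the same phase structure occurs, for small $b$, when all conditional probabilities are arbitrarily close to $1/2$.

iii. For regular persistent chains with memory at most $(2/\tau)r^{-\alpha}$, the thresholds for coexistence are $\alpha=3/2$ and $\tau=2\zeta(\alpha)$. The first differs from the threshold $\alpha=2$ of the Ising chain with pair interactions.

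**Discussion.** The value $\tau_c$ is a threshold for a class of chains. It does not say that every colder chain is ordered. We have not treated the boundary cases $\alpha=3/2$ and $\tau=\tau_c$.

Our chains are obtained from a fixed-point theorem and rely on an exact compensation. We do not claim that their phases survive a perturbation. The construction also does not settle the narrower question of Ref. [10], which concerns majority-type and autoregressive rules.

The result has a consequence for modeling. A regular additive chain always has one phase. By Eq. (34), a chain with a continuum of phases can have a memory function arbitrarily close to that of such an additive chain, in every context. Near $\tau_c$ and for $\alpha<3/2$, an approximate measurement of the memory function therefore cannot establish that a source has a unique stationary state.

## Appendix A: Sensitivity of a forecast

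We prove Eq. (23). Its lower bound follows from persistence.

For a word $\mathbf w$ of length $k$, let $P^\pm(\mathbf w)$ be its probabilities from the pasts $x^{r,\pm}$. Let $\varphi^\pm(\mathbf w)$ be the resulting values of $\varphi$. By Eq. (16), at each step the two values of $f$ differ by at most $4F(r)$, and $1\pm f\ge\eta$. Hence

$$P^+-P^-\le P^+\ln\frac{P^+}{P^-}\le\frac{4kF(r)}\eta\,P^+.$$

Also, $0\le\varphi^+-\varphi^-\le2F(r)\|\varphi\|_F$, and this difference vanishes where $\varphi^+=0$. Now write

$$2\nabla_rQ^k\varphi=\sum_{\mathbf w}(P^+-P^-)\varphi^++\sum_{\mathbf w}P^-(\varphi^+-\varphi^-).$$

The set of words $\{\varphi^+>0\}$ is increasing, so its $P^-$-probability is at most its $P^+$-probability. Substituting these bounds gives Eq. (23).

## Appendix B: Response of additive chains

Suppose that $F$ is log-convex. Then so is $g_n=\sum_{r>n}F(r)$, and $g_0=1$. The definition of $\rho$ gives

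$$(1-z)\sum_n\rho_nz^n=\Big(\sum_ng_nz^n\Big)^{-1}.$$

Kaluza's lemma [25] states that the reciprocal of a power series with positive log-convex coefficients has non-positive coefficients after the constant term. Hence $\rho_n$ is non-increasing. The same identity gives $\sum_{i\le n}\rho_ig_{n-i}=1$, and so

$$\rho_n\le\frac1{(n+1)g_n}. \tag{B1}$$

Let $F(r)$ be proportional to $(N+r)^{-\alpha}$, with $N\ge0$ and $1<\alpha<3/2$. This sequence is log-convex, and $F(r)\le(n+1)^{3/2}F(r+n)$. Comparison of sums with integrals gives

$$g_n\ge\alpha^{-1}(n+1)^{1-\alpha},\qquad F(1)\le\frac1{N+1}.$$

By Eq. (B1), $\rho_n\le\alpha(n+1)^{\alpha-2}$, and thus $\sum_{k>n}\rho_k^2=O(n^{2\alpha-3})$ uniformly in $N$. This proves Eq. (8).

For $N=L$, we also use $\rho_k\le\rho_1=F(1)$ for $1\le k\le L$. This gives

$$\sum_{k\ge1}\rho_k^2\le L^{-1}+O(L^{2\alpha-3})=O(1/\ln^2L),$$

as required in Section V.B.

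Finally, let $F(r)$ be proportional to $y^{-3/2}\ln^2y$ with $y=r+7$. This function is decreasing. Its logarithm has second derivative $y^{-2}(3/2-2/\ln y-2/\ln^2y)$, which is nonnegative for $y\ge8$. Again $F(r)\le(n+1)^{3/2}F(r+n)$. Here $g_n$ is of order $n^{-1/2}\ln^2n$, so Eq. (B1) gives $\sum_{k>n}\rho_k^2=O(1/\ln^3n)$. Equation (8) holds in this case too.
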